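# Generic Convergence of the Unregularized Minimum-Norm Gauss-Newton Method: The Threshold m = n + 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone Gauss-Newton method of Lampariello and Sciandrone follows the minimum norm direction and secures global convergence by a periodic regularization. We ask when the regularization can be omitted altogether. Consider $m$ residuals of class $C^2$ in $n\ge2$ unknowns, with compact level sets. We prove that, if $m\ge n+2$, then after an arbitrarily $C^2$-small random rotation of the residual vector, which leaves the objective function unchanged, the unregularized method almost surely drives the gradient to zero from almost every starting point. No rank condition is needed, and any rule based on the computed data may be used to reduce the stepsize. The bound is sharp. For $m=n+1$, on a $C^2$-open set of problems, the method converges to nonstationary points from an open set of starting points, both with exact line searches and with a suitable reduction rule, provided that a factor $1/2$ or smaller is allowed.

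**Key Words.** Gauss-Newton method, minimum norm solution, nonmonotone line search, rank-deficient Jacobian, generic convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x)=(1/2)\|r(x)\|^2,\qquad r:R^n\to R^m,\quad m\ge n\ge 2 .$$

Throughout, $r$ is of class $C^2$ and the level sets of $f$ are compact. With $J$ the Jacobian matrix of $r$, the minimum norm Gauss-Newton iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-J(x_k)^\dagger r(x_k). \tag{1}$$

Its classical theory, due to Ben-Israel and Boggs (Refs. 1–2), excludes changes in the rank of $J$. Lampariello and Sciandrone (Ref. 3) removed this restriction. They compute $\alpha_k$ by a version of the nonmonotone line search of Ref. 4 with a cubic forcing term, and they replace $d_k$ by a regularized direction at least once every $p$ iterations. The regularized steps are what makes the limit points stationary in their proof. Yet, in many of their test problems, no such step is ever taken. It is therefore natural to ask for which problems these steps are needed.

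For square systems, the danger is well known. Powell (Ref. 5) showed that Newton's method with a line search can converge to a nonstationary point where $J$ is singular; see Refs. 6–7 for analyses of this behavior. Mascarenhas (Ref. 8) constructed a divergent Gauss-Newton sequence with $m=n=7$. When $m=n$, however, the rank typically drops on a hypersurface, which the iterates may have to cross. When $m>n$, it typically drops on a set of codimension $m-n+1\ge2$, and one might expect the iterates to miss it. By Whitney's immersion theorem, this set is generically empty if $m\ge2n$. We know of no earlier result deciding the question for $n<m<2n$.

In this work, we show that the threshold is $m=n+2$. For iteration (1), with the line search of Ref. 3 and no regularization, the results are as follows. A *rule* is a way of choosing the factor in $[\sigma_1,\sigma_2]$ by which a rejected stepsize is reduced.

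(a) If $m\ge n+2$, then for every $r$ and every rule, a random $C^2$-small perturbation of $r$ almost surely gives $\nabla f(x_k)\to0$ from almost every starting point.

(b) If $m=n+1$ and $\sigma_1\le1/2$, one rule fails on an open set of problems, each from an open set of starting points. The same failure occurs if the line search is exact, or is a sufficiently accurate Wolfe or Armijo search. If $m=n$, it occurs for every rule.

(c) If $n+2\le m\le2n-1$ and $\sigma_1\le1/2$, then for one rule the exceptional starting points in (a) are present throughout an open set of problems. If $m\ge2n$, there are generically none.

The reason for the threshold is geometric. Near a point where $J$ loses one rank, the iterates can move quickly along the null direction while they advance slowly across it. Thus, they explore a surface rather than a curve, and a surface does not in general miss a set of codimension two. The examples for $m>n$ are built on Whitney's cross-cap (Ref. 9).

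In Section 2, we state the algorithm and its basic properties. In Section 3, we prove (a). In Section 4, we construct the examples.

## 2. Unregularized Gauss-Newton Method

We write $f_k,r_k,J_k$ for values at $x_k$, and we set $s_k=x_{k+1}-x_k$. The singular values of a matrix $X$ are $\mathrm{sv}_1(X)\ge\dots\ge\mathrm{sv}_n(X)$. If $P_k$ is the orthogonal projector onto the range of $J_k$, then

$$J_kd_k=-P_kr_k,\qquad \nabla f(x_k)^Td_k=-\|P_kr_k\|^2. \tag{2}$$

Hence, $d_k$ is a descent direction unless $x_k$ is stationary, and the following algorithm is well defined. It is the algorithm of Ref. 3 with the regularized steps deleted.

**Minimum Norm Algorithm (Algorithm MN)**

Data. $x_0\in R^n$, $\gamma>0$, $0<\sigma_1<\sigma_2<1$, integer $M\ge0$.

Step 0. Set $k=0$.

Step 1. If $\nabla f(x_k)=0$, stop. Otherwise, compute $d_k$ by (1), and set $F_k=\max_{0\le j\le\min(k,M)}f_{k-j}$ and $\alpha=1$.

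Step 2. If
$$f(x_k+\alpha d_k)\le F_k-\gamma\alpha^2\|d_k\|^3, \tag{3}$$
set $\alpha_k=\alpha$, $x_{k+1}=x_k+\alpha_kd_k$, $k=k+1$, and go to Step 1.

Step 3. Choose $\sigma\in[\sigma_1,\sigma_2]$, set $\alpha=\sigma\alpha$, and go to Step 2.

A *rule* specifies $\sigma$ as a Borel function of the data computed so far. These are the iterates, the values of $r$ and $J$ at the iterates, the trial stepsizes, and the values of $f$ at the trial points. A constant factor is a rule, and so is safeguarded quadratic interpolation.

A run *succeeds* if it stops or if $\nabla f(x_k)\to0$. Since the iterates are bounded, a run *fails* exactly when it is infinite and has a nonstationary limit point.

We use parts (i) and (ii) of Proposition 3.1 in Ref. 3. Their proof depends only on (3) and on $\alpha_k\le1$, and it applies to any $M\ge0$.

**Proposition 2.1.** In an infinite run, $\{F_k\}$ is nonincreasing, $\{F_k\}$ and $\{f_k\}$ have a common limit $\Phi$, and $s_k\to0$.

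Below, $c$ and $C$ denote positive constants, whose values may change from line to line.

**Proposition 2.2.** Let $\bar x$ be a nonstationary limit point of an infinite run. Then, for all large $k$ with $x_k$ in a suitable neighborhood of $\bar x$,

$$\|P_kr_k\|\ge c,\qquad\|d_k\|\ge c,\qquad\alpha_k\ge c\|d_k\|^{-3}. \tag{4}$$

Moreover, $J(\bar x)$ is rank deficient.

**Proof.** The first two bounds follow from $\nabla f(x_k)=J_k^TP_kr_k$ and (2). They give the third if $\alpha_k=1$. Otherwise, a stepsize $\alpha\le\alpha_k/\sigma_1$ was rejected. Since $F_k\ge f_k$, Taylor's formula yields

$$\alpha\|P_kr_k\|^2\le C\alpha^2\|d_k\|^2+\gamma\alpha^2\|d_k\|^3\le C\alpha^2\|d_k\|^3,$$

and (4) follows. If $J(\bar x)$ had full column rank, $d_k$ would be bounded for $x_k$ near $\bar x$. Then, $\|s_k\|\ge c\|d_k\|^{-2}$ would contradict $s_k\to0$. □

For $m\ge2n$, the maps whose Jacobian has full column rank everywhere are open and dense in the strong $C^2$ topology (Ref. 10, Chapter 2). For such maps, every run succeeds by Proposition 2.2. This is the last assertion of (c). For smaller $m$, rank-deficient points cannot in general be removed by a small perturbation, and we must show that the iterates do not converge to them.

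## 3. Convergence Analysis

We first define the perturbation. For $i\ge1$, let

$$\delta_i=2^{-i^2},\qquad\lambda_i=\delta_{i+1}/\delta_i=2^{-(2i+1)}.$$

Let $\mathcal Q_i$ be the partition of $R^n$ into the half-open cubes of the grid $\delta_i\mathbb Z^n$. We call $i$ the *level* of these cubes. For $Q\in\mathcal Q_i$, let $z_Q$ be its center, and let $Q^+$ be the open concentric cube of side $3\delta_i$. The *children* of $Q$ are the cubes of $\mathcal Q_{i+1}$ contained in it. If $Q'$ is a child of $Q$, then $Q'^+\subset Q^+$.

Fix a smooth function $\chi$, supported in $(-3/2,3/2)^n$ and equal to $1$ near $[-1/2,1/2]^n$. To each cube $Q$, attach an affine map $Z_Q$ from $R^n$ to the skew-symmetric $m\times m$ matrices. The free coefficients of all these maps are independent and uniformly distributed in $[-1,1]$. Put

$$A(x)=\eta\sum_{i\ge1}i^{-2}\delta_i^2\sum_{Q\in\mathcal Q_i}(\chi Z_Q)\big((x-z_Q)/\delta_i\big),\qquad\tilde r(x)=e^{A(x)}r(x). \tag{5}$$

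At most $3^n$ terms of each level are nonzero at a given point. Hence, $A$ is of class $C^2$ and $\|A\|_{C^2}\le C\eta$ for every realization. We take any $\eta>0$ small enough that $\|A(x)\|\le1$ everywhere. As $\eta\to0$, $\tilde r$ tends to $r$ in $C^2$ on compact sets. Since $e^{A(x)}$ is orthogonal, $\tilde r$ and $r$ define the *same* objective function $f$.

Let $r^{(i)}$ be the map obtained by keeping only the levels up to $i$ in (5), and let $J^{(i)}$ and $\tilde J$ be the Jacobians of $r^{(i)}$ and $\tilde r$. On compact sets, these maps and Jacobians are uniformly Lipschitz continuous, and

$$\|\tilde r-r^{(i)}\|+\|\tilde J-J^{(i)}\|\le C\delta_{i+1}. \tag{6}$$

**Proposition 3.1.** Let $m\ge n+2$, and fix a rule. For every $x_0$, Algorithm MN applied to $\tilde r$ succeeds with probability one. Consequently, with probability one, it succeeds from Lebesgue almost every $x_0$.

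The proof needs three lemmas. The first uses the following consequence of Wongkew's theorem (Ref. 11). Given a real algebraic set of codimension $N$, the fraction of a ball of radius $R$ lying within distance $t$ of the set is at most $C(t/R)^N$, where $C$ does not depend on the ball or on $t$.

**Lemma 3.1.** Let $K$ be a compact set containing no stationary point. Let $Q\in\mathcal Q_i$, $z\in Q\cap K$, $b\in R^m$, $t>0$, and $1\le\nu\le n-1$. Conditionally on all $Z_{Q'}$ with $Q'\ne Q$,

$$\Pr\{\|\tilde r(z)-b\|\le t\}\le C(i^2t/\delta_i^2)^{m-1}, \tag{7}$$

$$\Pr\{\mathrm{sv}_{n-\nu+1}(J^{(i)}(z))\le t\}\le C(i^2t/\delta_i)^{\nu(m-n+\nu)}, \tag{8}$$

where $C$ does not depend on $i,Q,z,b,t$, or the conditioning.

**Proof.** Let $V$ be the value of $Z_Q$ at $(z-z_Q)/\delta_i$, and let $G$ be its linear part. The pair $(V,G)$ has bounded density and bounded support. The cube $Q$ contributes $\eta i^{-2}\delta_i^2V$ to $A(z)$, and $\eta i^{-2}\delta_iG$ to the derivative of $A$ at $z$.

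For skew-symmetric $A$ with $\|A\|\le1$, the derivative of the exponential is uniformly nonsingular. Moreover, $\|r\|\ge c$ on $K$. Hence, $A\mapsto e^Ar(z)$ is a submersion into the $(m-1)$-dimensional sphere of radius $\|r(z)\|$, with uniform bounds. This gives (7).

For (8), we may assume that $t$ is small. Write $X=J^{(i)}(z)$ and $b'=r^{(i)}(z)$. Since $X^Tb'=\nabla f(z)$, the matrix $X$ restricts to a map

$$\hat X:\nabla f(z)^\perp\to b'^\perp,$$

that is, to an $(m-1)\times(n-1)$ matrix. If $\mathrm{sv}_{n-\nu+1}(X)\le t$, then $\|Xv\|\le t\|v\|$ on a subspace of dimension $\nu$. On this subspace, $|\nabla f(z)^Tv|\le Ct\|v\|$. Projecting it onto $\nabla f(z)^\perp$, we see that $\hat X$ lies within $Ct$ of the matrices of rank at most $n-1-\nu$. These form an algebraic set of codimension $\nu(m-n+\nu)$.

For fixed $V$, the vector $b'$ is fixed and $\hat X$ is an affine function of $G$. By the submersion property, its linear part is $\eta i^{-2}\delta_i$ times a uniformly surjective map. Applying Wongkew's estimate and integrating over $V$, we obtain (8). □

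The next lemma says that the iterates cannot travel far without changing the residual. Its proof is a counting argument of the kind used for embedding theorems in Ref. 12. Set $\beta=1/(4(n+1)^2)$.

**Lemma 3.2.** Let $m\ge n+2$. With probability one, the following holds for every compact set $K$ containing no stationary point and for all $h>0$ below a threshold depending on $K$ and on the realization. If $y_0,\dots,y_l\in K$ satisfy

$$\|y_{j+1}-y_j\|\le h^\beta,\qquad\|\tilde r(y_j)-\tilde r(y_0)\|\le h,\qquad\text{for all }j,$$

then $\|y_l-y_0\|\le2(n+2)h^\beta$.

**Proof.** It suffices to treat countably many sets $K$, and hence one. If the conclusion is false for $h$, the sequence meets each of the shells

$$2jh^\beta\le\|y-y_0\|\le(2j+1)h^\beta,\qquad j=0,\dots,n+1.$$

Choose one point in each shell, and round it to the grid $\bar h\mathbb Z^n$, where $\bar h\in[h,2h)$ is a power of $2$. For small $h$, we obtain $n+2$ grid points in a slightly larger compact set without stationary points. Their mutual distances are at least $\bar h^\beta/4$, and their residuals lie within $C\bar h$ of the first one.

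There are at most $C\bar h^{-n(n+2)}$ such tuples of grid points. Fix one, and let $i$ be the first level with $3\sqrt n\,\delta_i<\bar h^\beta/4$. For small $\bar h$, we have $i^2\delta_i^{-2}\le\bar h^{-3\beta}$. If $Q\in\mathcal Q_i$ contains one of the points, then $Q^+$ contains no other.

Condition on all variables except those of the cubes of level $i$ containing the last $n+1$ points. The residual at the first point is then fixed, and the other residuals are independent. By (7) and $m-1\ge n+1$, the probability that they all lie within $C\bar h$ of the first is at most

$$C\bar h^{(1-3\beta)(n+1)^2}=C\bar h^{\,n(n+2)+1/4}.$$

The union over all tuples has probability at most $C\bar h^{1/4}$. The Borel-Cantelli lemma completes the proof. □

The third lemma is deterministic, and it is here that the cubic term in (3) is used. In it, $r_k$ and $J_k$ refer to $\tilde r$, and the constants may depend on the run.

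**Lemma 3.3.** Suppose that $\tilde r$ has the property of Lemma 3.2, and let $\bar x$ be a nonstationary limit point of an infinite run. Put

$$\bar r=\tilde r(\bar x),\qquad\bar J=\tilde J(\bar x),\qquad S=\mathrm{span}\{\bar J^\dagger\bar r\}+\ker\bar J,$$

$$h_k=F_k-\Phi,\qquad\Delta_k=\|x_k-\bar x\|.$$

Then, $x_k\to\bar x$ and, for all large $k$,

$$\mathrm{dist}(x_k-\bar x,S)\le C(\Delta_k^2+\Delta_kh_k^\beta+h_k^{4/3}), \tag{9}$$

$$h_{k+M}\le C(\Delta_k+h_k^{4/3}). \tag{10}$$

**Proof.** Take a closed ball $B$ centered at $\bar x$, without stationary points, on which (4) holds for large $k$. Let $B'$ be the concentric ball of half the radius. If $k$ is large and $x_k\in B'$, then the next $M+1$ iterates lie in $B$, because $s_k\to0$.

Let $e_k=F_k-f_{k+1}$, and let $k$ be large with $x_k\in B$. By (3) and (4),

$$e_k\ge\gamma\|s_k\|^2\|d_k\|,\qquad e_k\ge\gamma\alpha_k^2\|d_k\|^3\ge c\|d_k\|^{-3}.$$

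Therefore,

$$\|s_k\|^2\le Ce_k^{4/3}\le Ce_k. \tag{11}$$

By (2) and Taylor's formula,

$$f_{k+1}-f_k=-\alpha_k\|P_kr_k\|^2+O(\|s_k\|^2),\qquad r_{k+1}-r_k=-\alpha_kP_kr_k+O(\|s_k\|^2). \tag{12}$$

Since $f_k-f_{k+1}\le e_k$, it follows that $\alpha_k\le Ce_k$ and $\|r_{k+1}-r_k\|\le Ce_k$.

Now let $x_k\in B'$. For $k<j\le k+M$, (11) and (12) give

$$f_{j+1}\le f_j+Ce_j\le f_j+C(F_k-f_{j+1}).$$

Thus, $F_k-f_j\le(1+C)(F_k-f_{j+1})$. Starting from $F_k-f_{k+1}=e_k$, we obtain

$$e_k\le C(F_k-F_{k+M+1}). \tag{13}$$

Suppose that $k$ is large and $x_k,\dots,x_l\in B'$. By (13), $\sum_{j=k}^le_j\le Ch_k$. Hence, the residuals $r_k,\dots,r_{l+1}$ lie within $Ch_k$ of $r_k$, and the steps have length at most $Ch_k^{2/3}$. Lemma 3.2 gives $\|x_{l+1}-x_k\|\le Ch_k^\beta$.

We apply this along a subsequence converging to $\bar x$. It shows that the iterates eventually remain in $B'$ and that $x_k\to\bar x$. Consequently, for all large $k$,

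$$\sup_{j\ge k}\Delta_j\le Ch_k^\beta,\qquad\sum_{j\ge k}\|s_j\|^2\le Ch_k^{4/3}. \tag{14}$$

Let $T_k=\sum_{j\ge k}\alpha_j$. Summing the first relation in (12), and using $|f_k-\Phi|\le C\Delta_k$, we get

$$T_k\le C(\Delta_k+h_k^{4/3}),\qquad f_j\le f_k+Ch_k^{4/3}\quad\text{for }j\ge k.$$

The second inequality proves (10).

Finally, let $\bar P=\bar J\bar J^\dagger$. Since

$$(I-P_j)\bar P=(I-P_j)(\bar J-J_j)\bar J^\dagger,$$

we have $\bar PP_jr_j=\bar P\bar r+O(h_k^\beta)$ for $j\ge k$. Summing the second relation in (12), we find

$$\bar J(\bar x-x_k)=\bar P(\bar r-r_k)+O(\Delta_k^2)=-T_k\bar P\bar r+O(\Delta_k^2+T_kh_k^\beta+h_k^{4/3}).$$

Multiplication by $\bar J^\dagger$ gives (9). □

Inequality (9) allows us to predict, from the first iterate that enters $Q^+$, which children of $Q$ may contain the limit. We show that too few of the predicted children are close to rank deficiency. The last step is a first-moment argument of the type used for branching constructions of random sets (Ref. 13).

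**Proof of Proposition 3.1.** Fix $x_0$. Consider a realization with the property of Lemma 3.2 for which the run fails, and use the notation of Lemma 3.3. By Proposition 2.2 and $\nabla f(\bar x)\ne0$, the rank of $\bar J$ is $n-\nu$ with $1\le\nu\le n-1$.

*Predictions.* Let $X$ be a matrix with $\mathrm{sv}_{n-\nu}(X)>\mathrm{sv}_{n-\nu+1}(X)$, and let $X'$ be its best approximation of rank $n-\nu$. Put

$$S(b,X)=\mathrm{span}\{X'^\dagger b\}+\ker X'.$$

For all other $X$, put $S(b,X)=\{0\}$. This subspace has dimension at most $\nu+1$. Since $\bar J^\dagger\bar r\ne0$, it depends smoothly on $(b,X)$ near $(\bar r,\bar J)$, where it equals $S$. For $Q\in\mathcal Q_i$ with $i\ge2$, let

$$S_Q=S\big(r^{(i-1)}(z_Q),J^{(i-1)}(z_Q)\big),$$

and let $x_Q$ be the first iterate in $Q^+$, if there is one.

Let $Q_i\in\mathcal Q_i$ be the cube containing $\bar x$, and write $x_{Q_i}=x_{k(i)}$, with $k(i)$ the first index of entry. The indices $k(i)$ are nondecreasing, and $\Delta_{k(i)}\le C\delta_i$. By (6), the angle between $S_{Q_i}$ and $S$ is $O(\delta_i)$. Again by (6), for all large $i$,

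$$\mathrm{sv}_{n-\nu+1}\big(J^{(i)}(z_{Q_{i+1}})\big)\le i\,\delta_{i+1}. \tag{15}$$

Call the level $i$ *exceptional* if

$$\mathrm{dist}(\bar x,\;x_{Q_i}+S_{Q_i})>3\sqrt n\,\delta_{i+1}.$$

We claim that, for all large $I$, at most $\sqrt I$ levels below $I$ are exceptional. We may suppose that there are infinitely many exceptional levels.

If $i$ is exceptional, then $x_{Q_i}\notin Q_{i+1}^+$, so that $k(i+1)>k(i)$. In particular, $k(i)\to\infty$. If $i$ is large and $h_{k(i)}\le\delta_i^{7/8}$, then (9) bounds the distance above by

$$C(\delta_i^2+\delta_i^{1+7\beta/8}+\delta_i^{7/6})\le\delta_{i+1}.$$

Thus, every large exceptional level satisfies $h_{k(i)}>\delta_i^{7/8}$. By (10), it also satisfies

$$h_{k(i)+M}\le Ch_{k(i)}^{8/7}\le h_{k(i)}^{9/8}.$$

Since $\{h_k\}$ is nonincreasing, $\log(1/h_{k(i)})$ grows by a factor of at least $9/8$ over every $M+1$ large exceptional levels. At an exceptional level $i$, however, it is at most $i^2\log2$. Hence, there are $O(\log I)$ exceptional levels below $I$, which proves the claim.

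*Counting.* We now let the realization vary. Fix $\nu$, a level $i_0\ge2$, and a cube $Q_*\in\mathcal Q_{i_0}$ whose closure contains no stationary point. Fix also $I>i_0$ and a set $\mathcal E\subset\{i_0,\dots,I-1\}$ with at most $\sqrt I$ elements.

Define random families $\mathcal N_i\subset\mathcal Q_i$, starting from $\mathcal N_{i_0}=\{Q_*\}$. If $i\in\mathcal E$, let $\mathcal N_{i+1}$ consist of all children of the cubes of $\mathcal N_i$. If $i\notin\mathcal E$, let it consist of the children $Q'$ of cubes $Q\in\mathcal N_i$ such that $x_Q$ exists and

$$\mathrm{dist}(Q',\;x_Q+S_Q)\le3\sqrt n\,\delta_{i+1}, \tag{16}$$

$$\mathrm{sv}_{n-\nu+1}\big(J^{(i)}(z_{Q'})\big)\le i\,\delta_{i+1}. \tag{17}$$

For $Q\in\mathcal Q_i$, the event $Q\in\mathcal N_i$, the subspace $S_Q$, and the existence and position of $x_Q$ do not depend on $Z_Q$. To see this, note that $f$ is not random. Hence, the run up to its first entry into $Q^+$, or into the larger cube $\hat Q^+$ of an ancestor $\hat Q$, uses $\tilde r$ and $\tilde J$ only at points outside $Q^+$. All the remaining quantities involved use only levels below $i$.

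At most $C\lambda_i^{-(\nu+1)}$ children of $Q$ satisfy (16). Conditionally on all variables other than $Z_Q$, each of them satisfies (17) with probability at most $C(i^3\lambda_i)^N$, by (8), where $N=\nu(m-n+\nu)$. Since $m\ge n+2$, we have

$$N\ge\nu(\nu+2)\ge\nu+2.$$

It follows that

$$\mathbb E|\mathcal N_{i+1}|\le Ci^{3N}\lambda_i\,\mathbb E|\mathcal N_i|\quad(i\notin\mathcal E),\qquad\mathbb E|\mathcal N_{i+1}|=\lambda_i^{-n}\,\mathbb E|\mathcal N_i|\quad(i\in\mathcal E).$$

Multiplying these relations, we obtain

$$\mathbb E|\mathcal N_I|\le2^{-I^2+O(I^{3/2})}.$$

There are at most $2^I$ sets $\mathcal E$. Hence, the probability that $\mathcal N_I$ is nonempty for some $\mathcal E$ tends to zero as $I\to\infty$.

On the other hand, suppose that the run fails and that the property of Lemma 3.2 holds. Take $Q_*=Q_{i_0}$ with $i_0$ large, and let $\mathcal E$ be the set of exceptional levels in $[i_0,I)$. By (15) and the claim, $Q_I\in\mathcal N_I$ for all large $I$. There are only countably many pairs $(\nu,Q_*)$, so failure has probability zero.

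Failure is a Borel condition on $x_0$ and the realization jointly. The last assertion therefore follows from Fubini's theorem. □

Note that Proposition 3.1 applies to the map $(r,0,0)$ whenever $m\ge n$. Thus, every objective function considered here, even that of a square system, has a residual representation with two more components for which Algorithm MN succeeds from almost every starting point.

## 4. Counterexamples and Concluding Remarks

Let $q=m-n$, with $0\le q\le n-1$, and let $0<a<1$. Write $x=(\xi,y)\in R^{n-1}\times R$, and define

$$r^0(x)=\big(\xi_1+a,\ \xi_2,\dots,\xi_{n-1},\ \ y\xi_1,\dots,y\xi_q,\ \ 1+y^2/2\big).$$

The corresponding objective function has exactly one stationary point, $(-a,0,\dots,0)$. The Jacobian loses rank only where $\xi_1=\dots=\xi_q=y=0$. For $n=2$ and $m=3$, this is a single point.

Let $\Omega$ be the closed ball of radius $3$ centered at the origin. Let $\mathcal U_\varepsilon$ be the set of maps $r$, satisfying our standing assumptions, such that

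$$\|r-r^0\|_{C^2(\Omega)}<\varepsilon,\qquad f>2\ \text{ outside }\Omega.$$

This is a neighborhood of $r^0$ in the strong $C^2$ topology. For small $\eta$, it also contains every realization of the perturbation (5) of $r^0$. Therefore, the next result shows that Proposition 3.1 is false for $m\le n+1$.

**Proposition 4.1.** Fix $a$ and the parameters of Algorithm MN. For sufficiently small $\varepsilon$, the following assertions hold.

(i) Let $m=n$. For every $r\in\mathcal U_\varepsilon$ and every rule, the algorithm converges to a nonstationary point from a nonempty open set of starting points.

(ii) Let $n+1\le m\le2n-1$ and $\sigma_1\le1/2$. There is a rule such that, for every $r\in\mathcal U_\varepsilon$, the algorithm converges to a nonstationary point from some starting point. If $m=n+1$, it does so from a nonempty open set of starting points.

The rule in (ii) is constructed for the purpose, but the failure also occurs with standard line searches. Write $\phi(\alpha)=f(x+\alpha d)$, where $d=-J(x)^\dagger r(x)$.

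**Proposition 4.2.** Let $m=n+1$, and let the stepsizes in (1) be chosen in one of the following ways.

(W) The stepsize satisfies $\phi(\alpha)\le\phi(0)$ and $|\phi'(\alpha)|\le c_2|\phi'(0)|$, where $0\le c_2<1/3$. This includes exact line searches.

(A) The stepsize is the largest of $1,\sigma,\sigma^2,\dots$ such that $\phi(\alpha)\le\phi(0)+c_1\alpha\phi'(0)$, where $0<c_1<1/2<\sigma<1$.

Then, there exist $a$ and $\varepsilon$ such that, for every $r\in\mathcal U_\varepsilon$, the iterates converge to a nonstationary point from a nonempty open set of starting points.

Both proofs use the same local description. In the rest of this section, $o(1)$ denotes a scalar, vector, or matrix that tends to zero with $\varepsilon$, uniformly over $r\in\mathcal U_\varepsilon$ and over the points considered. These points lie in the ball $\|x\|\le\sqrt\varepsilon$, where $\nabla f\ne0$ and $f<1$ for small $\varepsilon$. The symbols $e_1,e_2,\dots$ now denote coordinate vectors. We split $r=(u,g)$, where $u$ consists of the first $n-1$ components.

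**Lemma 4.1.** On this ball, there exist $C^1$ functions $t$ (with values in $R^q$) and $w$, and a function $\rho\ge0$, with the following properties. The function $t$ depends only on $u$. The maps $(t,\xi_{q+1},\dots,\xi_{n-1},w)$ and $(u-ae_1,w)$ have Jacobian $I+o(1)$ and are $O(\varepsilon)$ at the origin. Moreover,

$$\rho^2=(1+o(1))(\|t\|^2+w^2),\qquad\mathrm{sv}_n(J)=(1+o(1))\rho. \tag{18}$$

Where $\rho>0$,

$$d=-(w/\rho^2)(e_n+o(1))+O(1),\qquad Du\,d=-ae_1+o(1), \tag{19}$$

$$-\phi'(0)=\|Jd\|^2=a^2+w^2/\rho^2+o(1). \tag{20}$$

**Proof.** On the ball of radius $3\sqrt\varepsilon$, define

$$H=g_\xi u_\xi^{-1},\qquad E=g_y-Hu_y,\qquad G=(I+HH^T)^{-1},$$

$$w=E^TG(g-Hu),\qquad\rho^2=E^TGE.$$

Then, $E=(\xi_1,\dots,\xi_q,y)+O(\varepsilon)$ in the $C^1$ norm. Also, $H=o(1)$ and $G(g-Hu)=e_{q+1}+o(1)$, and both have bounded derivatives. Hence, $\nabla w=e_n+o(1)$, and $(u,w)$ is a coordinate system.

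Let $t(x)$ consist of the first $q$ components of $E$, evaluated at the point that has the same $u$ as $x$ and has $w=0$. This gives the stated Jacobians. It also gives

$$(E_1,\dots,E_q)=t+o(1)|w|,\qquad E_{q+1}=w+o(1)\|E\|,$$

which prove the first relation in (18).

Any vector can be written as $v=\mu(-u_\xi^{-1}u_y,1)+(u_\xi^{-1}p,0)$. Then,

$$Jv=(p,\ Hp+\mu E),\qquad\|v\|^2=(1+o(1))(\mu^2+\|p\|^2).$$

This proves the second relation in (18).

Now minimize $\|r+Jv\|^2$. For fixed $\mu$, put $b=g-Hu+\mu E$. The minimum over $p$ equals $b^TGb$ and is attained at $p=-u-H^TGb$. Minimizing over $\mu$ gives $\mu=-w/\rho^2$, and $b$ is then bounded. Thus, $p=-ae_1+o(1)$, and (19)–(20) follow. □

All iterates below satisfy $x=O(\varepsilon)$, $\rho>0$, and $|w|\ge c\rho^{4/3}$. At such points, (19) gives

$$\|d\|=(1+o(1))|w|/\rho^2,\qquad d/\|d\|=\pm e_n+o(1).$$

Thus, $\xi=o(1)$ on the part of the search line that lies in $\Omega$. For $r^0$, we have $f_{yy}=1+3y^2/2+\xi_1^2+\dots+\xi_q^2$. It follows that

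$$\phi''\ge(1-o(1))\|d\|^2\ \text{ in }\Omega,\qquad\phi''=(1+o(1))\|d\|^2\ \text{ for }\alpha\|d\|=O(\varepsilon). \tag{21}$$

Trial points outside $\Omega$ are always rejected.

Put $\tau=\alpha/\rho^2$, and denote values at $x+\alpha d$ by a superscript $+$. The second derivatives of $u$ are $O(\varepsilon)$, and $\|\alpha d\|^2=O(\tau\alpha)$. Hence, for bounded $\tau$,

$$w^+=w\big(1-(1+o(1))\tau\big),\qquad u^+=u-\alpha(ae_1+o(1)),\qquad t^+=t-\alpha(ae_1+o(1)). \tag{22}$$

For $q\ge1$, write $t=(t',t'')\in R\times R^{q-1}$. We shall use the following consequence of (22).

*Trapping property.* Suppose that $x_0=O(\varepsilon)$ and $t_0'>0$, and that the iterates satisfy

$$c\le\tau_k\le C,\qquad c\rho_k^{4/3}\le|w_k|\le C\|t_k\|,\qquad\|t_k''\|\le2t_k'.$$

Then, $t_k'-t_{k+1}'$ is comparable to $\alpha_k$, which is comparable to $(t_k')^2$. Thus, $t_k'$ stays positive and $\sum\alpha_k=O(\varepsilon)$. By (22), the iterates remain $O(\varepsilon)$ for as long as the three conditions hold. If they hold for all $k$, then $t_k\to0$, $w_k\to0$, and $u_k$ converges. Hence, $x_k$ converges to a point of the ball, which is nonstationary.

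**Proof of Proposition 4.1.** (i) Here, $\rho=(1+o(1))|w|$ and $\|d\|=(1+o(1))/|w|$. By (20), $-\phi'(0)<2$. Start from any point with $\|\xi\|<\varepsilon$ and $0<w<\varepsilon$. We show by induction that

$$\alpha_k\le Lw_k^3,\qquad L=3(M+1)/\gamma.$$

If this holds for all $j<k$, then (22) gives

$$w_{j+1}=w_j-(1+o(1))\alpha_j/w_j=(1+o(1))w_j>0,\qquad\|s_j\|=(1+o(1))(w_j-w_{j+1}).$$

In particular, $x_k=O(\varepsilon)$. By the convexity in (21), $f_j-f_{j+1}\le2\alpha_j$. If $\alpha=\kappa w_k^3$ satisfies (3), we therefore have

$$(1-o(1))\gamma\kappa^2\le2(ML+\kappa),$$

which forces $\kappa\le L$. This completes the induction. The total length of the steps is at most $2w_0$, so the iterates converge to a nonstationary point.

(ii) Put

$$m_k=1+\min(k,M),\qquad W_k=\big(a^2m_k/(3\gamma)\big)^{1/3},$$

$$\hat\alpha_k=\mathrm{sv}_n(J_k)^2+W_{k+1}\,\mathrm{sv}_n(J_k)^{4/3}/\|d_k\|.$$

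The rule is as follows. If $\hat\alpha_k/\sigma_1=\sigma^l$ for some $\sigma\in[\sigma_1,\sigma_2]$ and some integer $l\ge1$, take the least such $l$, use the factor $\sigma$ for $l$ reductions, and use $\sigma_1$ thereafter. Otherwise, always use $\sigma_1$. Since $\sigma_1<\sigma_2$, the first case occurs whenever $\hat\alpha_k$ is positive and small. In that case, $\hat\alpha_k$ is tried as soon as all earlier trials have been rejected, and these are all at least $2\hat\alpha_k$.

Start from $x_0=O(\varepsilon)$ with $t_0'>0$, and suppose that the relation

$$|w_k|=(1+\vartheta_k)W_k\|t_k\|^{4/3},\qquad|\vartheta_k|<10^{-3}, \tag{23}$$

holds for $k=0$. We claim that, as long as $\|t_k''\|\le2t_k'$, we have $\alpha_k=\hat\alpha_k$, the value of $f$ decreases, and (23) persists.

Assume that this is true before iteration $k$. By (18) and (23), $\rho_k=(1+o(1))\|t_k\|$. Since $1\le W_{k+1}/W_k\le2^{1/3}$,

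$$\hat\tau_k=\hat\alpha_k/\rho_k^2=1+\frac{W_{k+1}}{(1+\vartheta_k)W_k}+o(1)\in[1.99,\,2.27].$$

By (20), (21), and $w_k=o(1)\rho_k$, the stepsize $\hat\alpha_k$ decreases $f$ by $(a^2+o(1))\hat\tau_k\rho_k^2$. The same holds for the previous steps, and $\rho$ changes by a factor $1+o(1)$ over $M$ steps. In units of $a^2m_k\rho_k^2$, we therefore have

$$F_k-f(x_k+\hat\alpha_kd_k)\in[1.98,\,2.28],$$

$$\gamma\hat\alpha_k^2\|d_k\|^3=\hat\tau_k^2(1+\vartheta_k)^3/3+o(1)\in[1.31,\,1.73].$$

Thus, $\hat\alpha_k$ satisfies (3). Consider $\alpha=\kappa\hat\alpha_k$ with $\kappa\ge2$ and with the trial point in $\Omega$. By convexity, $F_k-f(x_k+\alpha d_k)$ is at most $2.28\kappa$ in the same units, whereas the cubic term is at least $1.31\kappa^2$. Hence, $\alpha$ is rejected, and $\alpha_k=\hat\alpha_k$.

Finally, (22) gives $|w_{k+1}|=(1+o(1))W_{k+1}\|t_{k+1}\|^{4/3}$. This proves the claim.

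If $q=1$, there is no component $t''$, and the trapping property applies. The conditions imposed on $x_0$ hold on a nonempty open set.

If $q\ge2$, consider the starting points with

$$t'=\varepsilon,\qquad t''=\varepsilon\zeta_0,\qquad\xi_{q+1}=\dots=\xi_{n-1}=0,\qquad w=W_0\|t\|^{4/3},$$

where $\zeta_0$ ranges over the closed unit ball of $R^{q-1}$. Let $\zeta_k=t_k''/t_k'$. While $\|\zeta_k\|\le2$, the iterates depend continuously on $\zeta_0$, because $\alpha_k=\hat\alpha_k$ and $J_k$ has full rank. By (22),

$$\zeta_{k+1}=\zeta_k+(\alpha_k/t_k')(a\zeta_k+o(1)),\qquad\alpha_k/t_k'=o(1).$$

Thus, the polygonal path through the points $\zeta_k$ can meet the unit sphere only by crossing it strictly outward. If every such path met the sphere, the first meeting point would define a continuous retraction of the ball onto its boundary. This is impossible. Hence, some run has $\|\zeta_k\|<1$ for all $k$, and the trapping property applies to it. □

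**Proof of Proposition 4.2.** Set

$$(\theta_1,\theta_2)=(1-c_2,\ 1+c_2)\ \text{ for (W)},\qquad(\theta_1,\theta_2)=(2\sigma(1-c_1),\ 2(1-c_1))\ \text{ for (A)}.$$

In both cases, $1\le\theta_2<2$ and $\theta_2<2\theta_1$. We can therefore choose $a\in(0,1)$ such that the numbers $b_l=\theta_l(1+a^2)-1$ satisfy $0<b_1\le b_2<1$. Let $\omega_1=a\sqrt{b_1\theta_1}$, and choose $\omega_2>\omega_1$ with

$$b_2\omega_2+\theta_2a^2/\omega_1<\omega_2.$$

Consider a point $x=O(\varepsilon)$ with $t>0$ and $\omega=|w|/t\in[\omega_1,\omega_2]$. By (21), either line search returns

$$\alpha=(\theta+o(1))\,|\phi'(0)|/\|d\|^2,\qquad\theta\in[\theta_1,\theta_2].$$

By (18) and (20), this means that

$$\tau=\theta(1+a^2+a^2/\omega^2)+o(1).$$

In particular, $\tau$ is bounded and exceeds $1$. Then, (22) gives

$$\omega^+=\big(\theta(1+a^2)-1\big)\omega+\theta a^2/\omega+o(1).$$

The right-hand side is at least $2\omega_1-o(1)$, by the inequality of the arithmetic and geometric means. For small $\varepsilon$, it is less than $\omega_2$, by the choice of $\omega_2$. Thus, the interval $[\omega_1,\omega_2]$ is invariant. The trapping property applies to every starting point in the nonempty open set where $\|\xi\|<C\varepsilon$, $0<t<\varepsilon$, and $\omega_1<|w|/t<\omega_2$, with $C$ a suitably large constant. □

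We close with the limits of these results. Proposition 3.1 concerns perturbations that are small in $C^2$, the same topology in which the counterexamples are stable. It says nothing about smoother perturbations, or about perturbations of the data alone, and it gives no bound on the number of iterations. Its proof uses the cubic term of (3) through (11), so it does not cover the line searches of Proposition 4.2. For $m=n+1$, we have not determined the behavior of Algorithm MN under a constant reduction factor or under quadratic interpolation. These cases are left for further study.
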